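# Hard Attention Limits of Multi-head Transformer Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study SGD in the feature learning regime when attention logits are scaled by $N^{-\alpha}$ with $\alpha<1$ and the head dimension $N$ tends to infinity. Bordelon, Chaudhry and Pehlevan argued that the backward pass then diverges. We prove that the outcome changes at $\alpha=\frac34$. For $\frac12\le\alpha<\frac34$, which includes the standard $1/\sqrt N$ scaling, the first update makes the logits diverge and saturates the softmax. Outputs, features and gradients then converge to a feature learning limit with hard attention and random routing, in which heads can disagree. For $\frac34\le\alpha<1$ the backward pass does diverge, but one suitably scaled warm-up step gives a deterministic hard attention limit. The results concern unmasked pre-layer-norm transformers with GELU-type activations and square loss, with token dimension at least the sequence length. Depth, head count and training time are arbitrary but fixed, and we exclude a null set of data and residual multipliers.

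## 1 Introduction

Transformers are usually built with logits $k\cdot q/\sqrt N$ [1], whereas their known feature learning limits at large head dimension $N$ use $k\cdot q/N$ [2]. Bordelon, Chaudhry and Pehlevan [3] connected these choices by a family of parameterizations with logits $k\cdot q/N^{\alpha}$, $\alpha\in[\frac12,1]$. In this family, updates of the key and query weights are slowed down to compensate for the larger multiplier. They found a term of order $N^{1-\alpha}$ in the backward pass and concluded that only $\alpha=1$ has a limit. In that limit all heads of a layer are identical.

The offending term is multiplied by the derivative of the softmax, and the same factor $N^{1-\alpha}$ also amplifies changes in the logits. We ask which happens first: **does the gradient diverge, or does the softmax saturate and switch the term off?** Under the assumptions of Section 2, our contributions are as follows.

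1. For $\frac12\le\alpha<\frac34$, saturation comes first. Training converges for any fixed number of steps, features move by order one, and attention is one-hot after the first update. The divergence predicted in [3] does not occur in this range.
2. We identify this limit. Routing is decided by a formula that combines a kernel, a response function and a random array generated by the first backward pass. First-layer heads disagree with positive probability.
3. For $\frac34\le\alpha<1$, divergence comes first. After one update, the gradient at the input of the last block has order exactly $N^{1-\alpha}$.
4. In this second range, shrinking only the first learning rate by $N^{-\kappa}$, with $1-\alpha<\kappa<2-2\alpha$, produces a deterministic hard attention limit.

### 1.1 Related Works

Hron et al. [4] studied $1/\sqrt N$ attention in the kernel regime with infinitely many heads. With finitely many heads, Sakai et al. [5] found the non-Gaussian limit of one layer at initialization. Zhu and Li [6] extended this to deep transformers and left backward passes and training open. Our Lemma 5 adapts their layerwise central limit argument.

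The closest work on training is that of Zhu and Li [7]. They observe that embedding updates correlate keys and queries. For a single attention layer, they show that $1/\sqrt N$ scaling with order-one keys and queries cannot combine feature learning with *bounded logits*. Their remedy rescales keys and queries so as to reproduce the $\mu$P logits. Our results are consistent with theirs. We determine what happens when the logits are allowed to diverge, a case that their stability criterion excludes.

Haas et al. [8] showed that training an MLP with cross-entropy can remain stable while its output logits diverge. We find an analogous effect inside the network. Saturated attention has been observed and studied at finite size [9, 10]. The rigorous infinite depth theory of [11, 12] addresses attention with bounded head dimension.

Our main external tool is the Tensor Program master theorem [13, 14]. It does not apply directly, because the model multiplies empirical averages by the diverging factor $N^{1-\alpha}$.

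## 2 Parameterization

### 2.1 Model Scalings

The network has $L$ layers, $\mathcal H$ heads per layer and width $d=N\mathcal H$. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ of hidden vectors are normalized by their dimension. An input $\xi$ consists of $S$ tokens $\xi_s\in\mathbb R^D$, with $D\ge S\ge2$. Starting from $h^1_s=W^0\xi_s$, head $\mathfrak h$ of layer $\ell$ computes

$$
x^\ell_s=\mathrm{LN}(h^\ell_s),\qquad k_s=K^{\ell\mathfrak h}x_s^\ell,\qquad q_s=Q^{\ell\mathfrak h}x^\ell_s,
$$
$$
Z^{\ell\mathfrak h}_{ss'}=\frac{k_s\cdot q_{s'}}N,\qquad \mathcal A^{\ell\mathfrak h}=N^{1-\alpha}Z^{\ell\mathfrak h},\qquad a^{\ell\mathfrak h}=\mathrm{softmax}(\mathcal A^{\ell\mathfrak h}).\tag{1}
$$

The softmax acts on rows. Layer norm subtracts the mean and divides by $\sqrt{\text{variance}+\epsilon}$, with $\epsilon>0$. The residual stream and output are

$$
\tilde h^\ell_s=h^\ell_s+\beta\sum_{\mathfrak h,s'}a^{\ell\mathfrak h}_{ss'}O^{\ell\mathfrak h}V^{\ell\mathfrak h}x^\ell_{s'},\qquad
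h^{\ell+1}_s=\tilde h^\ell_s+\beta U_2^\ell\,\phi\big(U_1^\ell\,\mathrm{LN}(\tilde h^\ell_s)\big),\qquad
f=\frac1S\sum_s\langle w,h^{L+1}_s\rangle.\tag{2}
$$

The matrices $K,Q,V,O^\top$ are $N\times d$, and $U_1,U_2$ are $d\times d$. Their initial entries are $\mathcal N(0,1/d)$, and those of $W^0,w$ are $\mathcal N(0,1)$, all independent.

We assume $\phi=\psi*\mathcal N(0,\omega^2)$ for a Lipschitz function $\psi$ and some $\omega>0$. This covers erf, the attention-only model $\phi=0$, and GELU, which equals $\mathrm{ReLU}*\mathcal N(0,1)$ minus the standard Gaussian density.

### 2.2 Learning Rate Scalings

At steps $t=0,\dots,T$, with $T\ge2$, the network receives examples $(\xi_{tb},y_{tb})$, $b\le B$. Let $\bar\nabla$ be the gradient in all weights except $K,Q$, with its $W^0$ and $w$ components multiplied by $d$. SGD on the square loss is

$$
\theta_{t+1}=\theta_t+\sum_be_{tb}\big(\bar\nabla+N^{2\alpha-2}\nabla_{K,Q}\big)f(\xi_{tb};\theta_t),\qquad e_{tb}=\frac{\eta_t}B\big(y_{tb}-f(\xi_{tb};\theta_t)\big).\tag{3}
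$$

This is the parameterization of [3] with $\alpha_{\mathcal A}=\alpha$, $\alpha_L=\frac12$ and $\gamma_0=1$, after absorbing multipliers into the weights, the inputs and $\beta$. Unless stated otherwise, $\eta_t=\eta>0$. Only $N$ tends to infinity.

The backward vectors are $g^\ell_s=d\,\partial f/\partial h^\ell_s$. We use three terms.

- Training has a **stable limit** if the outputs, the attention matrices and the inner products among forward and backward vectors converge jointly in law to finite limits, for $t\le T$. The logits need not be bounded.
- Training **learns features** if, at some step, the embedding $h^1_s$ of every token in the data has moved by at least a positive constant in norm, with probability tending to one.
- A statement holds **generically** if it holds for Lebesgue-almost every $\beta$ and inputs, and then for almost every choice of labels. The learning rate $\eta$ is unrestricted.

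## 3 Infinite Limits of Learning Dynamics

### 3.1 Separating the Softmax from the Network

Let $F(\xi,a;\theta)$ and $Z(\xi,a;\theta)$ be the output and key/query products when *prescribed* matrices $a$ replace the softmax in (2). Write $F_{tb}$ and $Z_{tb}$ for their values at $(\xi_{tb},a_{tb};\theta_t)$. For prescribed arrays $e,a,\nu,\nu'$, define the **forced dynamics**

$$
\theta_{t+1}=\theta_t+\sum_b\bar\nabla\big(e_{tb}F_{tb}+\nu_{tb}\cdot Z_{tb}\big)+\sum_b\nabla_{K,Q}\big(\nu'_{tb}\cdot Z_{tb}\big).\tag{4}
$$

The exponent $\alpha$ does not appear in (4). By the chain rule, SGD is exactly (4) evaluated at the random parameters

$$
a=\mathrm{softmax}(N^{1-\alpha}Z),\qquad e_{tb}=\tfrac{\eta_t}{B}(y_{tb}-F_{tb}),\qquad \nu_{tb}=N^{1-\alpha}e_{tb}C_{tb},\qquad \nu'=N^{2\alpha-2}\nu.\tag{5}
$$

Here $C=\partial f/\partial\mathcal A$ is computed from the last layer down:

$$
C^\ell=\dot\sigma(a^\ell)\Big[M^\ell+N^{1-\alpha}\sum_{\ell'>\ell}C^{\ell'}\cdot\frac{\partial Z^{\ell'}}{\partial a^\ell}\Big],\qquad M^\ell=\frac{\partial F}{\partial a^\ell},\tag{6}
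$$

where $\dot\sigma(a)[M]_{ss'}=a_{ss'}(M_{ss'}-\sum_ra_{sr}M_{sr})$. Likewise,

$$
g^\ell=d\,\frac{\partial F}{\partial h^\ell}+N^{1-\alpha}\sum_{\ell'\ge\ell}C^{\ell'}\cdot d\,\frac{\partial Z^{\ell'}}{\partial h^\ell}.\tag{7}
$$

At fixed parameters, the scalars of (4) have deterministic limits, which we mark with a ring, as in $\mathring F$. Two limiting objects relate a token $s$ at a later time to token $r$ of example $b$ in the first batch. One is the kernel $H^\ell_{s,br}=\lim\langle x^\ell_s,x^\ell_{0br}\rangle$. The other is the response $R^\ell_{s,br}$ of a coordinate of $x^\ell_s$ to a source added to the same coordinate of the gradient at $x^\ell_{0br}$. Appendix A gives the recursion that computes them.

### 3.2 Exponents Below Three Quarters

Put $\delta=N^{1/2-\alpha}$. A short count suggests the threshold. At initialization the readout is independent of the other weights, so $C_0$ has order $N^{-1/2}$. By (5), the first update writes vectors such as $K^\top Qx$ into the residual stream with amplitude $\delta$. Reading them back gives logits of order $N^{1-\alpha}\delta=N^{3/2-2\alpha}$. For $\alpha<\frac34$, the softmax has therefore saturated by the time $M$ is of order one.

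Lemma 5 shows that $(a_0,\sqrt N C_0)$ converges in law to a pair $(a_*,c)$, which we call the **seed**. For $\alpha>\frac12$, $a_*$ is uniform and $c$ is Gaussian. For $\alpha=\frac12$, $c$ is a Gaussian mixture. The **hard attention process** is the infinite width forced dynamics with the following parameters.

1. Set $a_0=a_*$ and $e_0=\eta y_0/B$. Set $\nu_{0b}=e_{0b}c_b$ if $\alpha=\frac12$, and $\nu_0=0$ otherwise. All other $\nu$ and all $\nu'$ vanish.
2. For each example at step $t\ge1$, compute layer by layer the scores
$$
Y^{\ell\mathfrak h}_{ss'}=\mathcal H\sum_{b,r,r'}e_{0b}\,c^{\ell\mathfrak h}_{b,rr'}\Big(R^\ell_{s,br}H^\ell_{s',br'}+H^\ell_{s,br}R^\ell_{s',br'}\Big).\tag{8}
$$
Each row of $a^{\ell\mathfrak h}$ puts all its mass on the largest score.
3. Set $e_t=\eta(y_t-\mathring F_t)/B$.

**Result 1 (Hard Attention Limit).** *Let $\frac12\le\alpha<\frac34$. In the setting of Section 2, the following hold generically.*

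*(a) Training has a stable limit, given by the hard attention process, and it learns features. The limit is the same for all $\alpha\in(\frac12,\frac34)$.*

*(b) For $1\le t\le T$, $N^{2\alpha-3/2}\mathcal A_t$ converges in law to $Y_t$, jointly with the quantities in (a). Almost surely, every row of $Y_t$ has distinct entries.*

*(c) Fix an example at $t=1$ and a row of first-layer attention. In the limit, a given head selects any given token with probability at most $\frac12$. Any two heads select different tokens with positive probability.*

Since $\nu'\to0$, the key and query weights are frozen in this limit. The routing is written into the other weights by the first batch. Later batches affect it only through $R$ and $H$.

### 3.3 Exponents from Three Quarters to One

**Result 2 (Divergence).** *Let $\frac34\le\alpha<1$. In the setting of Section 2, generically, the logits at $t=1$ are bounded in probability. For every example at that step, $N^{\alpha-1}\max_s\|g^L_s\|$ converges in law to an almost surely positive limit. In particular, training has no stable limit.*

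Stability is thus not monotone in $\alpha$:

| Exponent | Logits at $t=1$ | $g^L$ at $t=1$ | Attention in the stable limit |
|---|---|---|---|
| $\frac12\le\alpha<\frac34$ | order $N^{3/2-2\alpha}$ | bounded | hard, random |
| $\frac34\le\alpha<1$ | bounded | order $N^{1-\alpha}$ | no stable limit |
| $\alpha=1$, from [3] | bounded | bounded | soft, equal across heads |

### 3.4 One Warm-up Step

A smaller first step can make the second gradient small enough to stay bounded, yet large enough to saturate the softmax.

**Result 3 (Warm-up).** *Let $\frac34\le\alpha<1$ and $1-\alpha<\kappa<2-2\alpha$. Take $\eta_0=\eta N^{-\kappa}$ and $\eta_t=\eta$ for $t\ge1$. In the setting of Section 2, generically, training learns features and has a deterministic stable limit, independent of $\alpha$ and $\kappa$. Attention is uniform at $t=0,1$ and one-hot for $2\le t\le T$. All heads of a layer have the same attention matrix.*

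The main difficulty in Results 1 and 3 is to exclude ties, since a tie could leave the softmax derivative of order one. Appendix C does this using analytic dependence on the most recent update. The three results are proved in Appendix D.

## 4 Discussion

For generic data in this model, every $\alpha\in[\frac12,1)$ admits a stable feature learning limit, after one warm-up step if $\alpha\ge\frac34$. What distinguishes $\alpha=1$ from these limits is that attention stays soft and keeps receiving gradients. This gives a different reason to prefer $\mu$P at large $N$.

**Limitations and Future Directions.** We do not treat causal masks, Adam, or depth and training time that grow with $N$. The excluded null set is not explicit, and repeated examples are not covered. We give no convergence rates and report no experiments. Saturation requires roughly that $|e_0|N^{3/2-2\alpha}$ be large. This may explain why it is not apparent in the finite width experiments of [3].

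# Appendix

## A The Forced Dynamics at Infinite Width

### A.1 Uniform Convergence

A *program* starts from independent standard Gaussian vectors in $\mathbb R^N$, independent $N\times N$ matrices with i.i.d. $\mathcal N(0,1/(N\mathcal H))$ entries, and deterministic scalars. It has finitely many lines. Each line multiplies a vector by a matrix or its transpose, applies a coordinatewise function of earlier vectors and scalars, or averages the coordinates of a vector.

**Master theorem** ([13], with $L^p$ convergence from [14]). *Suppose the initial scalars converge, and all coordinatewise functions are smooth with polynomially bounded derivatives of every order. Then every scalar converges almost surely and in every $L^p$, $p<\infty$, to a constant.*

*The constants are computed by assigning a random variable $[v]$ to each vector $v$. Initial vectors become independent standard Gaussians, coordinatewise functions act on these variables, and averages become expectations. For a matrix $W$, and symmetrically for $W^\top$,*

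$$
[Wv]=\widehat{Wv}+\frac1{\mathcal H}\sum_{v'}[v']\;\mathbb E\frac{\partial[v]}{\partial\widehat{W^\top v'}}.\tag{9}
$$

*The sum is over earlier products $W^\top v'$, and the derivative is formal, with scalars held fixed. The hatted variables are centered and jointly Gaussian, with $\mathbb E\,\widehat{Wv}\,\widehat{Wv'}=\mathcal H^{-1}\mathbb E[v][v']$. The families belonging to different matrices, or to $W$ and $W^\top$, are independent of each other and of the initial variables.*

The forced dynamics is such a program. Split vectors and matrices into blocks of size $N$, and write each trained matrix as its initial value plus outer products. In layer norm, extend $z\mapsto(z+\epsilon)^{-1/2}$ from $z\ge0$ to a smooth function with bounded derivatives. The initial scalars are $p=(\beta,\xi,e,a,\nu,\nu')$. Derivatives in $p$ are again computed by programs. In particular, $M$, $\partial Z/\partial a$ and the inner products of the gradients $d\,\partial F/\partial h$ and $d\,\partial Z/\partial h$ are program scalars.

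**Lemma 1.** *Fix a closed ball of parameters and an integer $m$.*

*(a) Every scalar $\Psi_N(p)$ of the forced dynamics converges in probability, in $C^m$ of the ball, to a smooth deterministic function $\mathring\Psi$.*

*(b) On $\nu=\nu'=0$, the $C^m$ norm of $\sqrt N Z$ in the remaining parameters is bounded in probability.*

*(c) On $e=\nu=\nu'=0$, the same holds for $\sqrt N F$.*

*Proof.* By the master theorem, each derivative $\partial^k\Psi_N(p_N)$ converges in $L^2$ whenever $p_N\to p$, with a limit depending only on $p$. The $L^2$ convergence is therefore uniform in $p$ on compact sets, and the limit is continuous. Integrating over $p$ gives mean square convergence in every Sobolev space $W^{k,2}$ of the ball. Sobolev embedding gives (a).

In (b), the residual stream is independent of all $K,Q$, which keep their initial values. For $v,v'$ independent of $K,Q$,
$$\mathbb E_{K,Q}(Kv\cdot Qv'/N)^2=\|v\|^2\|v'\|^2/N.$$
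Every derivative of $Z$ is a finite sum of such products. The moments of the norms are bounded uniformly on the ball for large $N$, by the first paragraph. Integrate and apply Sobolev embedding again. For (c), use $\mathbb E_w\langle w,v\rangle^2=\|v\|^2/d$ in the same way. ∎

Because these statements are uniform, we may evaluate them at parameters that depend on the weights, as in (5).

### A.2 The Response Formula

Suppose $\nu'=0$ and only $\nu_0$ is nonzero. Then $K,Q$ influence the other weights only through the sources

$$
j^\ell_{br}=\mathcal H\sum_{\mathfrak h,r'}\Big(\nu^{\ell\mathfrak h}_{0b,rr'}K^{\ell\mathfrak h\top}q^{\ell\mathfrak h}_{br'}+\nu^{\ell\mathfrak h}_{0b,r'r}Q^{\ell\mathfrak h\top}k^{\ell\mathfrak h}_{br'}\Big),\tag{10}
$$

which are added to the gradient at $x^\ell_{0br}$. With $i$ indexing the $\mathcal H$ blocks of a vector, define
$$R^\ell_{s,br}=\frac1{\mathcal H}\sum_i\mathbb E\,\frac{\partial[x^{\ell,i}_s]}{\partial[j^{\ell,i}_{br}]}.$$

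**Lemma 2.** *For $t\ge1$,*
$$
\mathring Z^{\ell\mathfrak h}_{ss'}=\mathcal H\sum_{b,r,r'}\nu^{\ell\mathfrak h}_{0b,rr'}\big(R^\ell_{s,br}H^\ell_{s',br'}+H^\ell_{s,br}R^\ell_{s',br'}\big).
$$
*Consequently, writing $e_0c$ for the array $(e_{0b}c_b)_b$, the scores (8) are*
$$
Y=\mathring Z\big|_{\nu_0=e_0c}\quad(\alpha=\tfrac12),\qquad Y=\partial_{\nu_0}\mathring Z\big|_{\nu_0=0}\cdot e_0c\quad(\alpha>\tfrac12).\tag{11}
$$
*At fixed $e$ and $a$, both are odd in $c$.*

*Proof.* The transposes of $K,Q$ are used only in (10). Dropping $\ell$ and $\mathfrak h$, rule (9) gives
$$
[k_s]=\hat k_s+\mathcal H\sum R_{s,br}\nu_{0b,rr'}\hat q_{br'},\qquad
[q_{s'}]=\hat q_{s'}+\mathcal H\sum R_{s',br'}\nu_{0b,rr'}\hat k_{br}.
$$
The Gaussian families $\hat k,\hat q$ are independent, and $\mathbb E\hat k_s\hat k_{br}=\mathbb E\hat q_s\hat q_{br}=H_{s,br}$. Computing $\mathbb E[k_s][q_{s'}]$ proves the formula.

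By induction on the lines, the covariances and formal derivative expectations in (9) are continuous in $p$, and so is $R$. This justifies the derivative in (11). Finally, reversing the signs of $\nu_0$ and of all $K$ preserves (10) and reverses $Z$. ∎

We call the second expression in (11) the *linearized score*.

### A.3 Analytic Dependence

**Lemma 3.** *Let $\nu'=0$.*

*(a) Consider a scalar of a forward pass at $\theta_{\tau+1}$, with any input and prescribed attention $a'$, or a parameter derivative of such a scalar. With the other parameters fixed, its limit is real analytic in $(e_\tau,\nu_\tau,a')$.*

*(b) At $e=\nu=0$, the limits of all scalars and their parameter derivatives are real analytic in $(\beta,\xi,a)$.*

*Proof.* We order the program into old lines, which do not depend on the varying parameters, followed by new lines. In (a), the update at step $\tau$ is linear in $(e_\tau,\nu_\tau)$, so the separate gradients of $F_{\tau b}$ and of each entry of $Z_{\tau b}$ can be made old. In (b), only the initial vectors are old, and we run all forward passes before any transpose. Let $G$ and $G'$ collect the old and new Gaussian variables.

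Undifferentiated old variables are bounded by a constant times $1+|G|$, since $\phi$ is Lipschitz and $\phi'$ is bounded. The only new operations that are not polynomial in vector coordinates are $\phi^{(k)}(z)$, where $z$ is an undifferentiated MLP preactivation. By (9) and our ordering, $[z]$ is a linear combination of entries of $G'$ and undifferentiated old variables.

We show by induction on the new lines that all coefficients and covariances are analytic. Each new variable, and each of its formal derivatives, is a finite sum of analytic coefficients times terms
$$
X(G)\,P(G')\prod_i\phi^{(k_i)}([z_i]).
$$
Here $P$ is a monomial, and $X$ and its derivatives are polynomially bounded. Products of such terms have the same form, and layer norm factors are analytic in the variance. It therefore suffices to show that these terms have analytic expectations.

The covariance of $G$ is fixed. Hence the regression coefficients of $G'$ on $G$, and its conditional covariance, are analytic even when singular. Conditional Gaussian integration by parts removes $P$. Given $G$, let $([z_i])_i$ have mean $\mu$ and covariance $\Sigma$. Using $\phi=\psi*\mathcal N(0,\omega^2)$ in each factor leaves expressions
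$$
\mathbb E\Big[X(G)\int\prod_i\psi(u_i)\;\partial_\mu^{k}\,\mathcal N(u;\mu,\Sigma+\omega^2I)\,du\Big].
$$

At real parameters, $\Sigma+\omega^2I$ is positive definite. In a small complex neighborhood the inner integral is therefore holomorphic, and it is bounded by a polynomial in $|G|$ times $\exp(C|\mathrm{Im}\,\mu|^2)$. Also $|\mathrm{Im}\,\mu|\le\rho(1+|G|)$, where $\rho\to0$ as the neighborhood shrinks. For small $\rho$ the bound is integrable, so the expectation is holomorphic. ∎

### A.4 Two Expansions at Initialization

Let $\xi$ be an input in the first batch and $\xi'$ a later input. Put
$$
H^0_{sr}=\frac{\xi'_s\cdot\xi_r}{\sqrt{(|\xi'_s|^2+\epsilon)(|\xi_r|^2+\epsilon)}}.
$$
For a head $(\ell,\mathfrak h)$ and indices $s$ and $s'\ne s''$, define the $S\times S$ matrix
$$
\Lambda=\frac{\partial\big(\mathring Z^{\ell\mathfrak h}_{ss'}-\mathring Z^{\ell\mathfrak h}_{ss''}\big)(\xi')}{\partial\nu^{\ell\mathfrak h}(\xi)}\bigg|_{e=\nu=\nu'=0}.\tag{12}
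$$
It depends only on $\beta$, the two inputs and their prescribed attention matrices.

**Lemma 4.** *(a) At $\beta=0$, $\Lambda_{rr'}=2\mathcal H H^0_{sr}u_{r'}$, where $u_{r'}=H^0_{s'r'}-H^0_{s''r'}$.*

*(b) At $e=\nu=\nu'=0$ with uniform attention,*
$$
\frac{\partial\mathring M^{\ell\mathfrak h}_{ss'}(\xi')}{\partial e(\xi)}=\frac{4\beta^2}{\mathcal HS}\,m_{s'}+O(\beta^3),\qquad m_{s'}=\frac1S\sum_rH^0_{s'r}.
$$

*Proof.* At $\beta=0$ we have $H=H^0$. A source reaches $x'_s$ through the backward layer norm, the update of $W^0$ and the forward layer norm. These contribute the three factors of $H^0_{sr}$, so $R=H^0$. Lemma 2 gives (a).

For (b), $\partial\mathring F(\xi')/\partial e(\xi)$ is the tangent kernel of the network with prescribed attention. Give each head and MLP its own multiplier. Reversing the sign of its output matrix shows that the kernel is even in that multiplier. At order $\beta^2$ we may therefore treat each head alone.

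A single head adds $\beta\langle w,OV\bar x'\rangle$ to $F(\xi')$, where $\bar x'=S^{-1}\sum_{s,s'}a'_{ss'}x'_{s'}$. Define $\bar x$ similarly. We have
$$\langle OV\bar x',OV\bar x\rangle-\langle\bar x',\bar x\rangle/\mathcal H\to0,\qquad \|O^\top w\|^2\to1,\qquad\|V^\top O^\top w\|^2\to1/\mathcal H.$$
The gradients in $w$, $O$, $V$ and $W^0$ thus each contribute $\beta^2\lim\langle\bar x',\bar x\rangle/\mathcal H$ to the kernel. Differentiate their sum in $a'_{ss'}$. ∎

## B The Seed

At initialization, for any prescribed attention, $[h^\ell_s]$ is $[h^1_s]$ plus an independent centered Gaussian. Hence *the limiting Gram matrix of $(x^\ell_s)_s$ is positive definite whenever the input tokens are linearly independent*. Since $D\ge S$, this holds generically.

**Lemma 5.** *For $\frac12\le\alpha<1$, $(a_0,\sqrt NC_0)$ converges in law to a pair $(a_*,c)$ whose law does not depend on the labels. Given a $\sigma$-field $\mathcal G$ that determines $a_*$, the array $c$ is centered Gaussian. For an array $\Gamma$ supported in one layer $\ell$,*
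$$
\mathrm{Var}(\Gamma\cdot c\mid\mathcal G)\ge\frac{\beta^2}{\mathcal H^2}\sum_{\mathfrak h}\|n_{\mathfrak h}\|^2,\qquad n_{\mathfrak h}=\frac1S\sum_{b,r,r'}\dot\sigma(a^{\ell\mathfrak h}_{*b})[\Gamma^{\mathfrak h}_b]_{rr'}\,x^\ell_{0br'},\tag{13}
$$
*where norms are computed with the limiting Gram matrix.*

*If $\alpha>\frac12$, then $\mathcal G$ is trivial, $a_*$ is uniform and the law does not depend on $\alpha$. If $\alpha=\frac12$ and the tokens of $\xi_{01}$ are linearly independent, the attention matrices of that example have a joint density on the product of open simplices.*

*Proof.* Perturb the logits in a direction $\Gamma$, and denote the resulting derivatives by dots. Then
$$\Gamma\cdot\sqrt NC_0=\sqrt N\langle w,v_\Gamma\rangle,\qquad v_\Gamma=S^{-1}\sum_{b,s}\dot h^{L+1}_{0bs}.$$
The vector $v_\Gamma$ is independent of $w$. Given the other weights, $\sqrt NC_0$ is therefore exactly Gaussian, with variance $\|v_\Gamma\|^2/\mathcal H$ in direction $\Gamma$.

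Let $\Gamma$ range over a basis. The forward vectors and their derivatives form a program whose parameters are $a^\ell$ and $\dot a^\ell=\dot\sigma(a^\ell)[\Gamma^\ell+\dot{\mathcal A}^\ell]$, where
$$
\mathcal A_{ss'}=\delta\,\frac{Kx_s\cdot Qx_{s'}}{\sqrt N},\qquad
\dot{\mathcal A}_{ss'}=\delta\,\frac{K\dot x_s\cdot Qx_{s'}+Kx_s\cdot Q\dot x_{s'}}{\sqrt N}.
$$
Given the lower layers, these fractions are normalized sums of $N$ i.i.d. centered vectors. Their covariances are sums of products of Gram entries of $x,\dot x$, and their fourth moments are bounded when these entries are. The central limit theorem thus applies uniformly on bounded sets of Gram matrices, independently across heads.

By Lemma 1, the Gram entries equal continuous functions of the lower-layer $(\mathcal A,\dot{\mathcal A})$, up to $o_P(1)$. Induction on $\ell$ gives joint convergence of all $(\mathcal A,\dot{\mathcal A})$ and of the Gram matrix of the $v_\Gamma$. Let $\mathcal G$ be generated by these limits. If $\alpha>\frac12$, all $(\mathcal A,\dot{\mathcal A})$ vanish because $\delta\to0$. If $\alpha=\frac12$, the conditional covariance of one head's logits on $\xi_{01}$ is the tensor square of a positive definite Gram matrix, which gives the density.

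For $\Gamma$ supported in layer $\ell$, the vector $v_\Gamma$ equals $\beta\sum_{\mathfrak h}O^{\ell\mathfrak h}V^{\ell\mathfrak h}n_{\mathfrak h}$ plus outputs of later matrices $O$ and $U_2$. No transposes occur, so by (9) outputs of different matrices are orthogonal in the limit. Since $\|OVn\|^2$ has the same limit as $\|n\|^2/\mathcal H$, (13) follows. ∎

## C Ties Do Not Occur

A *gap* is a difference $Y^{\ell\mathfrak h}_{ss'}-Y^{\ell\mathfrak h}_{ss''}$, $s'\ne s''$, for an example at a step $t\ge1$, with all attention matrices after step $0$ fixed at one-hot values. There are finitely many gaps. To each we attach the matrix $\Lambda$ of (12), with $\xi=\xi_{01}$.

**Lemma 6.** *(a) Fix $\beta$, the inputs, a value of the seed and either score in (11). If $\Lambda\cdot c^{\ell\mathfrak h}_1\ne0$, the corresponding gap is nonzero for almost every choice of labels.*

*(b) Generically, all gaps are nonzero almost surely.*

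*Proof.* (a) First treat $e_0,\dots,e_{t-1}$ as free variables. Let $\Delta_\tau(e_0,\dots,e_{\tau-1})$ be the gap with $e_\tau=\dots=e_{t-1}=0$. This is the gap for the same input and attention, evaluated at $\theta_\tau$.

By Lemma 3(a), $\Delta_1$ is analytic in $e_0$. By Lemma 2, its derivative in $e_{01}$ at zero is $\Lambda\cdot c_1^{\ell\mathfrak h}$. So $\Delta_1\ne0$ almost everywhere. Next, $\Delta_{\tau+1}$ is analytic in $e_\tau$ and equals $\Delta_\tau$ at $e_\tau=0$. Induction and Fubini's theorem give $\Delta_t\ne0$ for almost every $e$.

With attention fixed, the labels are recovered from
$$y_\tau=\mathring F_\tau(e_0,\dots,e_{\tau-1})+Be_\tau/\eta.$$
This is a smooth triangular bijection, so it maps null sets to null sets.

(b) Apply (13) with $\Gamma$ equal to $\Lambda$ on one head of the first example, and zero elsewhere. This is allowed because $\Lambda$ is $\mathcal G$-measurable. The Gram matrix is positive definite, so the variance is positive provided $\beta\ne0$ and some column sum of $\dot\sigma(a^{\ell\mathfrak h}_{*1})[\Lambda]$ is nonzero.

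These column sums are analytic by Lemma 3(b). At $\beta=0$, Lemma 4(a) shows that their inner product with $u$ is
$$
2\mathcal H\sum_rH^0_{sr}\,\mathrm{Var}_r(u),
$$
where $\mathrm{Var}_r$ is the variance under row $r$ of $a^{\ell\mathfrak h}_{*1}$. Choose inputs with all $H^0_{sr}>0$ and $u$ nonconstant. The expression is then positive for every attention matrix with positive entries.

By Fubini's theorem, for almost every $\beta$ and inputs, some column sum is nonzero at uniform attention and at almost every attention. Lemma 5 then gives $\Lambda\cdot c_1^{\ell\mathfrak h}\ne0$ almost surely. The law of the seed does not depend on the labels, so (a) and Fubini's theorem finish the proof. ∎

## D Proofs of the Results

### D.1 Proof of Result 1

**Convergence.** The set of seeds for which the hard attention process meets no tie is open, and it has full probability by Lemma 6. On this set the one-hot matrices are locally constant and the process is continuous in the seed. Choose a compact subset whose interior has probability as close to one as desired. On it, all gaps met by the process exceed some $\Delta_*>0$ in absolute value.

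By Lemma 5 we may work on the event that the finite seed $(a_0,c_N)$, $c_N=\sqrt NC_0$, lies in this compact set. We compare SGD with the process started from that seed, and show by induction that:

- each $e_t$ differs from its counterpart by $o_P(1)$;
- for $t\ge1$, the error in $a_t$ and the arrays $C_t,\nu_t,\nu'_t$ are $o_P(N^{-k})$ for every $k$.

At $t=0$, Lemma 1(c) and (5) give
$$e_0=\eta y_0/B+o_P(1),\qquad\nu_0=\delta e_0c_N,\qquad\nu_0'=o_P(\delta).$$
Suppose the claims hold before step $t$, and for the attention below layer $\ell$ at step $t$. Then

$$
Z^\ell_t=\delta\big(Y^\ell_t+o_P(1)\big).\tag{14}
$$

For $\alpha=\frac12$, this follows from Lemma 1(a) and (11). For $\alpha>\frac12$, expand $Z^\ell_t$ in $(\nu,\nu')$ around zero. The constant term is $O_P(N^{-1/2})=o_P(\delta)$ by Lemma 1(b). The term linear in $\nu_0$ is $\delta(Y^\ell_t+o_P(1))$ by Lemma 1(a) and (11). The other linear terms are $o_P(\delta)$, and the remainder is $O_P(\delta^2)$.

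It follows that $\mathcal A^\ell_t=N^{3/2-2\alpha}(Y^\ell_t+o_P(1))$. With probability tending to one, both the error in $a^\ell_t$ and the operator $\dot\sigma(a^\ell_t)$ are therefore
$$O\big(\exp(-\tfrac12\Delta_*N^{3/2-2\alpha})\big).$$
As $\alpha<\frac34$, this is smaller than every power of $N$.

Once the forward pass is complete, $M$ and $\partial Z/\partial a$ are $O_P(1)$ by Lemma 1(a). Recursion (6) shows that $C_t$ is smaller than every power of $N$, and so are $\nu_t$ and $\nu'_t$. Lemma 1(a) also gives the claim for $e_t$, which closes the induction.

In (7), the coefficient $N^{1-\alpha}C_t$ equals $\delta c_N$ at $t=0$ and is negligible afterwards. Every required inner product is thus a continuous function of the seed, up to $o_P(1)$. The continuous mapping theorem gives the stable limit and part (b). Neither the seed nor the process depends on $\alpha\in(\frac12,\frac34)$.

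**Feature learning.** The first update changes the embedding of a token $\zeta$ by
$$\sum_{b,r}e_{0b}(\zeta\cdot\xi_{0br})\,g^1_{0br}.$$
By (9), $[g^1_{0br}]-[w]/S$ is a combination of hatted Gaussians, forward variables and constants. These are all independent of $[w]$. The inner product of the change with the initial readout therefore converges to
$$
\frac{\eta}{BS}\sum_{b,r}y_{0b}\,\zeta\cdot\xi_{0br},\tag{15}
$$
which is generically nonzero. Since $\|w\|\to1$, part (a) follows.

**Random and distinct heads.** Given $\mathcal G$, the array $c$ is symmetric, and first-layer scores at $t=1$ are odd in $c$. Each token is therefore as likely to have the largest score as the smallest. These events are disjoint, which gives the bound $\frac12$.

Now fix two heads and condition on $\mathcal G$. Let $v$ be a centered Gaussian first-layer array whose covariance is the right side of (13). Its heads are independent, and by (13) its support lies in that of the first-layer part of $c$. The proof of Lemma 6 used only this lower bound on the variance. So, generically, the linearized first-layer scores of $v$ at $t=1$ have no ties almost surely.

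Reverse the sign of $v$ on one of the two heads. By Lemma 2, this changes that head's choice under the linearized scores and leaves the other's unchanged. For one of the two signs, the heads disagree.

Extend this array to a point in the conditional support of $c$, which is a linear space. If $\alpha=\frac12$, multiply it by a small positive constant, so that the exact and linearized scores have the same maximizers. The heads then disagree on a neighborhood of a point of the support, and hence with positive probability. ∎

### D.2 Proof of Result 2

At $t=1$, the expansion (14) holds for every $\alpha\in(\frac12,1)$, with $Y_1^\ell$ evaluated at the actual attention of the lower layers. For $\alpha\ge\frac34$ the logits are therefore bounded in probability, and $a_1$ converges in law to a limit $\bar a$.

If $\alpha>\frac34$, then $\bar a$ is uniform. If $\alpha=\frac34$, it is given layer by layer by $\bar a^\ell=\mathrm{softmax}(Y^\ell_1)$. In both cases, for fixed $c$, it is analytic in $e_0$ by Lemma 3(a), and it is uniform at $e_0=0$.

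In the last layer, (6) gives
$$C^L_1\to\bar C=\dot\sigma(\bar a^L)[\mathring M^L],$$
evaluated at $\nu=\nu'=0$. At $e_0=0$, $\mathring M$ vanishes for every attention matrix by Lemma 1(c). Lemma 4(b) then yields
$$
\frac{\partial\bar C^{\mathfrak h}_{ss'}}{\partial e_{01}}\bigg|_{e_0=0}=\frac{4\beta^2}{\mathcal HS^2}(m_{s'}-\bar m)+O(\beta^3),\tag{16}
$$
where $\bar m$ is the mean of $m$. This derivative is analytic in $\beta$ and the inputs, and it is not identically zero. By analyticity in $e_0$ and Fubini's theorem, generically $\bar C\ne0$ almost surely.

Let $\bar H$ be the limiting Gram matrix of $(x^L_s)_s$ for this example. Its determinant is analytic in $e_0$ and positive at zero. So $\bar H$ is also generically positive definite, almost surely.

By (7), $N^{\alpha-1}g^L_r$ equals $\mathrm{LN}'(h^L_r)^\top j_r$ up to a vector of norm $o_P(1)$. Here $j_r$ is (10) for the present example, with $C^L_1$ in place of $\nu_0$. At $\nu=\nu'=0$, rule (9) makes $[j_r]$ a centered Gaussian independent of the residual stream. The layer norm derivative thus acts in the limit as multiplication by its normalizing factor $\varsigma_r>0$. By Lemma 1(a), jointly in $r$,
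$$
N^{2\alpha-2}\|g^L_r\|^2\to\varsigma_r^2\,\mathcal H\sum_{\mathfrak h}\big(\bar C^{\mathfrak h}\bar H\bar C^{\mathfrak h\top}+\bar C^{\mathfrak h\top}\bar H\bar C^{\mathfrak h}\big)_{rr}
$$
in law. The right side is positive for at least one $r$. ∎

### D.3 Proof of Result 3

Here $e_0=N^{-\kappa}(\bar e+o_P(1))$, with $\bar e=\eta y_0/B$. Since $\kappa>1-\alpha$, both $\nu_0$ and $\nu'_0$ are $o_P(N^{-1/2})$. By Lemma 1, $Z_1$ and $\partial Z_1/\partial a_1$ are $O_P(N^{-1/2})$. Attention at $t=0,1$ is therefore asymptotically uniform, and $N^{1-\alpha}\partial Z_1/\partial a_1=o_P(1)$.

Since $\kappa<2-2\alpha\le\frac12$, Lemma 1(c) and Taylor expansion give $N^\kappa M_1\to\bar e\cdot\partial_{e_0}\mathring M_1$. Recursion (6) gives
$$
N^\kappa C_1\to\bar c=\dot\sigma(\text{uniform})\big[\bar e\cdot\partial_{e_0}\mathring M_1\big],\qquad \nu_1=\bar\delta\,e_1(\bar c+o_P(1)),\qquad\bar\delta=N^{1-\alpha-\kappa}.
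$$
The array $\bar c$ is deterministic and does not depend on $y_1,\dots,y_T$. It is the same for all heads of a layer, because they are exchangeable. Moreover,
$$N^{-1/2}\ll\bar\delta\ll1,\qquad N^{1-\alpha}\bar\delta=N^{2-2\alpha-\kappa}\to\infty.$$

In the limit, step $0$ leaves the weights unchanged. Step $1$ takes over its role, with seed $(\text{uniform},\bar c)$ and linearized scores.

To exclude ties, we check the hypothesis of Lemma 6(a) with $\xi=\xi_{11}$. The number $\Lambda\cdot\bar c_1^{\ell\mathfrak h}$ is analytic in $\beta$, the inputs and $y_0$. By Lemma 4, its coefficient of $\beta^2$ is
$$
\frac8{S^2}\Big(\sum_rH^0_{sr}\Big)\sum_b\bar e_b\sum_{r'}u_{r'}\big(m^{b}_{r'}-\bar m^{b}\big),
$$
where $m^b$ is the vector of Lemma 4(b) for the pair $(\xi_{0b},\xi_{11})$. Take $\xi'=\xi_{11}$ with orthonormal tokens. Let every token of batch $0$ equal token $s'$ of $\xi_{11}$, with positive labels. The coefficient is then positive, so the analytic function is not identically zero. By Lemma 6(a), there are generically no ties.

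The induction of Appendix D.1 now applies from $t=2$, with $\bar\delta$ in place of $\delta$ and $N^{2-2\alpha-\kappa}$ in place of $N^{3/2-2\alpha}$. The extra terms from $\nu_0,\nu_0'$ are $o_P(\bar\delta)$. At $t=0,1$, the coefficient $N^{1-\alpha}C_t$ in (7) tends to zero. This gives the stable limit, which involves neither $\alpha$ nor $\kappa$.

Feature learning follows from (15) with batch $1$ in place of batch $0$. Finally, $R$, $H$ and $\bar c$ do not depend on the head, so by (8) all heads of a layer agree. ∎
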